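\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{condition}[theorem]{Condition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\hphi}{\widehat{\bm{\phi}}}

\title{The Change Point Detection Boundary for Spherical Autoregressions with Anisotropic Innovations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

Many records of the Earth's climate are short in time and rich in space: a few dozen maps, each described by a thousand or more harmonic coefficients. A change in the dynamics of such a system may be too weak to be seen in any one coefficient, so the evidence has to be pooled across the sphere. How much is gained by pooling depends on the spatial correlation of the random forcing, which is rarely known.

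For Euclidean data the role of this correlation is well documented. A dense change in the mean of $q$ independent series can be detected once its energy is of order $\sqrt q$, up to iterated logarithms. For correlated series, the corresponding quadratic tests involve the Frobenius norm of the covariance matrix, which can be as large as $q$ \cite{LGS}. Tests designed for independent panels can lose much of their efficiency under cross-sectional dependence \cite{AK}. Changes in high-dimensional vector autoregressions have been studied under sparsity or low-rank assumptions on the transition matrices \cite{WYRW,EKR}.

On the sphere, the reference model is the spherical functional autoregression, SPHAR($p$), of \cite{CM}; see \cite{CDV} for penalized estimation and \cite{CMV} for tests on the mean. Spoto, Caponera and Brutti \cite{SCB} introduced change points in the autoregressive operators. With $L$ observed multipoles and $K$ changes, their signal-to-noise requirement grows at least like $K^2L$, and they ask how $L$ should be chosen as a function of the sample size $n$. Their model contains two separate isotropy assumptions. One concerns the operators, and describes for instance diffusion with damping. The other concerns the innovations, and turns the data into $L^2$ independent series. The second is hard to defend for a planet with continents and storm tracks. Durastanti and Vidotto \cite{DV} allow dependence between multipoles in their risk bounds, keeping isotropy within each multipole. They point out that the fluctuations of statistics summed over multipoles then change order.

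If the innovations are anisotropic, their covariance is an unknown $L^2\times L^2$ matrix, whose sample version is singular as soon as $L>\sqrt n$. The application in \cite{SCB} has $n=73$ and $L^2=1024$. In this regime correlation can drastically reduce the effective number of series \cite{Efron}, and tests invariant under all linear transformations of the series are trivial \cite{Hoff}. One might therefore expect isotropy to be indispensable beyond $L\approx\sqrt n$.

The purpose of this paper is to show that the true limit is $L\approx n^{2/3}$. Let $\kappa$ be the squared Hilbert--Schmidt norm of the jump over the first $L$ multipoles, and let $\Delta$ be the length of the adjacent segments. We allow any innovation covariance with polynomially bounded condition number, and prove that the minimax detection boundary is, up to logarithmic factors,
\begin{equation}\label{eq:boundary}
\Delta\kappa\;\asymp\;\sqrt L+\frac{L^2}{\Delta}.
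\end{equation}
The first term is unavoidable even for isotropic innovations with known spectrum. Hence \emph{as many as $\Delta^{4/3}$ harmonic series can be pooled as efficiently as if they were independent, although only $\Delta$ maps are available, and the exponent $4/3$ cannot be improved.} One polynomial-time procedure attains the boundary for multiple changes. It selects the resolution separately for each change and returns intervals that contain the change points.

The main contribution is the upper bound. For $\sqrt\Delta<L<\Delta$, treating the multipoles one at a time guarantees only the threshold $L$. Whitening them in groups of about $\Delta$ coefficients guarantees $L^{3/2}/\sqrt\Delta$. We instead construct an unbiased estimator of the spectral parameters whose error covariance has small Frobenius norm. On any prescribed subspace of parameters, a filter suppresses the noise without knowledge of its covariance. The bias caused by the filter turns out to be nearly sparse, so it can be removed by many small regressions.

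Section \ref{sec:model} describes the model. Section \ref{sec:main} defines the procedure and states the upper and lower bounds. Section \ref{sec:theory} contains the two results behind the upper bound, and Section \ref{sec:concl} concludes. The estimator is constructed in Appendix \ref{app:aux}, and the remaining proofs are in Appendix \ref{app:proofs}.

\section{Model Specification and Assumptions}\label{sec:model}

\subsection{Model Components}

Let $\{Y_{\ell,m}\}$ be the real spherical harmonics. For $k=0,\dots,K$, let $T_k$ be independent stationary processes in $L^2(\mathbb S^2)$ satisfying
\[
T_k(\cdot,t)-\mu_k=\sum_{j=1}^p\Phi_{k,j}\big(T_k(\cdot,t-j)-\mu_k\big)+Z_k(\cdot,t),\qquad t\in\mathbb Z .
\]
The mean surfaces $\mu_k$ are arbitrary. The operators are isotropic, so that $\Phi_{k,j}Y_{\ell,m}=\phi^{(k)}_{\ell;j}Y_{\ell,m}$, and we write $\bphi^{(k)}_\ell=(\phi^{(k)}_{\ell;1},\dots,\phi^{(k)}_{\ell;p})^\top$.

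The innovations $Z_k(\cdot,t)$ are centered Gaussian fields, independent and identically distributed in $t$. They need not be isotropic. We denote by $\Sigma_k$ the covariance matrix of their $L^2$ harmonic coefficients with $\ell<L$.

\subsection{Spherical Change Point Autoregressive Model}

Let $n\ge4$ and $1=\eta_0<\eta_1<\dots<\eta_{K+1}=n+1$. For $\eta_k\le t<\eta_{k+1}$ we observe
\[
a_{\ell,m}(t)=\langle T_k(\cdot,t),Y_{\ell,m}\rangle,\qquad \ell<L,\quad |m|\le\ell .
\]
For $k=1,\dots,K$, the local spacing and the jump size at resolution $J$ are
\[
\Delta_k=\min\{\eta_k-\eta_{k-1},\,\eta_{k+1}-\eta_k\},\qquad
\kappa_{k,J}=\sum_{\ell<J}(2\ell+1)\,\big|\bphi_\ell^{(k)}-\bphi_\ell^{(k-1)}\big|^2 .
\]
An interval of integers \emph{covers} $\eta_k$ if it contains both $\eta_k-1$ and $\eta_k$.

\subsection{Assumptions}

Fix $\rho\in(0,1)$ and $\nu\ge4$, and put $\Lambda=\log(nL)$ and $\varepsilon=(nL)^{-\nu}$. The following two conditions are in force throughout.

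\begin{condition}[Causality]\label{cond:causal}
For all $k$ and $\ell$, the polynomial $1-\sum_j\phi^{(k)}_{\ell;j}z^j$ has no zero with $|z|<1/\rho$.
\end{condition}

\begin{condition}[Nondegeneracy]\label{cond:nondeg}
There is a diagonal matrix $\Sigma_*$, with positive entries depending only on $\ell$, such that $\varepsilon\Sigma_*\preceq\Sigma_k\preceq\Sigma_*$ for all $k$.
\end{condition}

\begin{remark}
The matrix $\Sigma_*$ is unknown. Condition \ref{cond:nondeg} covers isotropic innovations with any positive power spectra whose ratios between segments are at most $1/\varepsilon$. It imposes no sparsity, factor structure or decay of correlations on $\Sigma_k$, and correlations may be polynomially close to one.
\end{remark}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\langle A,B\rangle=\tr(A^\top B)$. Constants $c,C>0$ depend only on $(p,\rho,\nu)$. The tuning constants $C_1,c_1,C_2,C_3,C_4$ also depend only on $(p,\rho,\nu)$. They are chosen in this order, with $c_1$ small and the others large.

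\section{Estimation and Main Result}\label{sec:est}\label{sec:main}

Appendix \ref{app:aux} associates with every window of $w\ge C_2\Lambda^3$ consecutive times an estimator $(\hphi_\ell)_{\ell<L}$. We compare these estimators through a cross product, as in \cite{CQ}, and select intervals from the narrowest upwards, as in \cite{BCF}. Put
\[
\psi(w,J)=\frac1w\Big(\sqrt J+\frac{J^2}{w}\Big),\qquad \gamma(w,J)=C_3\Lambda^8\psi(w,J).
\]

\begin{definition}[Change point estimator]\label{def:est}
For integers $t$ and $w\ge C_2\Lambda^3$ such that $I(t,w)=[t-2w,t+2w)\subset[1,n+1)$, split $I(t,w)$ into four consecutive windows of length $w$. Let $\hphi^{[1]},\dots,\hphi^{[4]}$ be their estimators, and set
\[
Q_J(t,w)=\sum_{\ell<J}(2\ell+1)\big(\hphi_\ell^{[3]}-\hphi_\ell^{[1]}\big)^\top\big(\hphi_\ell^{[4]}-\hphi_\ell^{[2]}\big).
\]
Flag $I(t,w)$ if $Q_J(t,w)>\gamma(w,J)$ for some $J\le L$. Select a shortest flagged interval, discard all flagged intervals that meet it, and repeat until none is left. Let $\widehat K$ be the number of selected intervals and $\widehat\eta_1<\dots<\widehat\eta_{\widehat K}$ their centers.
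\end{definition}

\begin{condition}[Signal-to-noise ratio at $\eta_k$]\label{cond:snr}
For some $J\le L$,
\[
\Delta_k\,\kappa_{k,J}\ge C_4\Lambda^8\Big(\sqrt J+\frac{J^2}{\Delta_k}\Big).
\]
\end{condition}

\begin{theorem}\label{th:main}
With probability at least $1-1/n$ the following statements hold.
\begin{enumerate}
\item[(i)] Every selected interval covers a change point.
\item[(ii)] Every $\eta_k$ satisfying Condition \ref{cond:snr} is covered by a selected interval that covers no other change point and has length at most
\begin{equation}\label{eq:length}
C\min_{J\le L}\Big\{\Lambda^8\frac{\sqrt J}{\kappa_{k,J}}+\Lambda^4\frac{J}{\sqrt{\kappa_{k,J}}}\Big\}.
\end{equation}
\item[(iii)] If all change points satisfy Condition \ref{cond:snr}, then $\widehat K=K$, and $|\widehat\eta_k-\eta_k|$ is bounded by \eqref{eq:length} for every $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Work on the event of Proposition \ref{pr:scan}. Case 1 of that proposition gives (i).

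Let $w_k$ be the least integer $w\ge C_2\Lambda^3$ with $\kappa_{k,J}\ge5\gamma(w,J)$ for some $J$. Condition \ref{cond:causal} gives $\kappa_{k,J}\le CJ^2$, so the minimum in \eqref{eq:length} is at least $c\Lambda^4$. Hence $4w_k$ is bounded by \eqref{eq:length}, with a constant that does not involve $C_4$. For large $C_4$, Condition \ref{cond:snr} then gives $w_k\le\Delta_k/8$.

By Case 2, $I(\eta_k,w_k)$ is flagged, so it meets a selected interval of length at most $4w_k$. This interval lies within distance $6w_k<\Delta_k$ of $\eta_k$. By (i) it covers $\eta_k$, and it covers no other change point. This proves (ii). Since the selected intervals are disjoint, (iii) follows from (i) and (ii).
\end{proof}

Condition \ref{cond:snr} is necessary apart from its logarithmic factor. Let $n=2\Delta$, and let $\mathcal H_0$ be the set of laws with $K=0$. Let $\mathcal H_1(J,\kappa)$ be the set of laws with $K=1$, $\eta_1=\Delta+1$, and a jump supported on $\{\ell<J\}$ with $\kappa_{1,J}=\kappa$.

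\begin{theorem}\label{th:lower}
There is $c>0$ such that, if $\Delta\ge2$, $J\le L$ and $0<\Delta\kappa\le c(\sqrt J+J^2/\Delta)$, then every test $\varphi$ satisfies
\[
\sup_{P\in\mathcal H_0}\E_P\varphi+\sup_{P\in\mathcal H_1(J,\kappa)}\E_P(1-\varphi)\ge\frac12 .
\]
If $\Delta\kappa\le c\sqrt J$, this remains true when it is known that every $\Sigma_k$ is the identity.
\end{theorem}

The two theorems also identify the best resolution for a smooth jump. For $\beta>0$ put
\[
J_*=\Big\lceil\min\big\{n^{\frac2{4\beta+1}},n^{\frac1{\beta+1}}\big\}\Big\rceil,\qquad
\kappa_*=\begin{cases}n^{-4\beta/(4\beta+1)},&\beta\ge1/2,\\ n^{-2\beta/(\beta+1)},&\beta<1/2.\end{cases}
\]

\begin{corollary}\label{cor:sobolev}
Let $L=n=2\Delta$. Consider testing $\mathcal H_0$ against a single change at $\Delta+1$ with
\[
\sum_{\ell\ge0}(2\ell+1)(\ell+1)^{2\beta}\big|\bphi^{(1)}_\ell-\bphi^{(0)}_\ell\big|^2\le1 .
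\]
The test $\mathbf 1\{\widehat K\ge1\}$, which does not use $\beta$, has both error probabilities at most $1/n$ over the alternatives with $\kappa_{1,\infty}\ge C_\beta\kappa_*\log^8n$. Over the alternatives with $\kappa_{1,\infty}\ge c_\beta\kappa_*$, the two worst-case errors of any test add up to at least $1/2$. The constants $c_\beta,C_\beta$ depend only on $(p,\rho,\nu,\beta)$.
\end{corollary}

\begin{proof}
We have $J_*\le n$ and $J_*^{-2\beta}\asymp\psi(\Delta,J_*)\asymp\kappa_*$. The first claim follows from Theorem \ref{th:main}, since $\kappa_{1,J_*}\ge\kappa_{1,\infty}-J_*^{-2\beta}$. The second follows from Theorem \ref{th:lower}, since the laws in $\mathcal H_1(J_*,\kappa)$ satisfy the smoothness constraint when $\kappa J_*^{2\beta}\le1$.
\end{proof}

\section{Theoretical Results}\label{sec:theory}

\subsection{On the Estimation Error}

The fluctuations of $Q_J$ are governed by the Frobenius norm of the error covariance. For least squares with isotropic innovations, this covariance is block diagonal and its norm is of order $\sqrt J/w$. The next theorem recovers that order without isotropy for $J\le w^{2/3}$. For a matrix $V$ indexed by pairs $(\ell,j)$, let $V_{<J}$ be its principal submatrix with $\ell<J$.

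\begin{theorem}[Estimation error]\label{th:error}
Consider four disjoint windows of length $w\ge C_2\Lambda^3$, each contained in some segment. On an extension of the probability space there are random positive semidefinite matrices $V^{[i]}$ and random vectors $e^{[i]}$, $i=1,\dots,4$, with the following properties.
\begin{enumerate}
\item[(a)] Given the matrices, the vectors $e^{[i]}$ are independent and $N(0,V^{[i]})$.
\item[(b)] $\|V^{[i]}_{<J}\|_F\le C\Lambda^{13/2}\psi(w,J)$ for all $i$ and all $J\le L$.
\item[(c)] With probability at least $1-(nL)^{-6}$, for every $i$,
\[
\big(\sqrt{2\ell+1}\,(\hphi^{[i]}_\ell-\bphi^{[i]}_\ell)\big)_{\ell<L}=e^{[i]},
\]
where $\bphi^{[i]}$ is the true parameter in window $i$.
\end{enumerate}
\end{theorem}

\subsection{On the Flagged Intervals}

\begin{proposition}\label{pr:scan}
With probability at least $1-1/n$, the following hold for all intervals $I(t,w)$ of Definition \ref{def:est}.

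\noindent\textbf{Case 1.} If $I(t,w)$ covers no change point, it is not flagged.

\noindent\textbf{Case 2.} If $t=\eta_k$, $2w\le\Delta_k$ and $\kappa_{k,J}\ge5\gamma(w,J)$ for some $J\le L$, then $I(t,w)$ is flagged.
\end{proposition}

\section{Conclusions}\label{sec:concl}

Up to logarithmic factors, isotropy of the innovations can be dropped at no cost in the detection boundary when $L\le\Delta^{2/3}$. At higher resolution the cost is a factor $L^{3/2}/\Delta$. In terms of smoothness, the transition occurs at $\beta=1/2$.

The result has several limits. The power of the logarithm has not been optimized, and the tuning constants are theoretical. The lower bound concerns $\Delta$ comparable to $n$; when many segments share one covariance, it may be possible to borrow strength between them. The length \eqref{eq:length} is not claimed to be the optimal localization rate above the boundary. Finally, the innovations are Gaussian and the autoregressive operators remain isotropic.

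\appendix

\section{Auxiliary Results}\label{app:aux}

This appendix constructs $\hphi$ on a window $[t_0,t_0+w)$. The proofs in Appendix \ref{app:proofs} are constructive. They use polynomially many regressions, sorts and eigendecompositions, with ties broken by a fixed rule.

\subsection{Reduction to a Regression Problem}

Put
\[
h=\lceil C_1\Lambda\rceil\ge p,\quad i_*=\lfloor\log_2(pL)\rfloor+1,\quad
N=\Big\lfloor\frac{w}{4h(i_*+1)}\Big\rfloor,\quad d_*=\Big\lfloor\frac{c_1N}{h}\Big\rfloor .
\]
For large $C_2$ we have
\begin{equation}\label{eq:sizes}
d_*\ge1,\qquad N\ge cw/\Lambda^2,\qquad d_*\ge cw/\Lambda^3 .
\end{equation}
Let $a(t)$ be the vector of observed coefficients. The \emph{stretches} of the window are the vectors $(a(t),a(t-1),\dots,a(t-h))$ with $t=t_0-1+2hi$ and $i=1,\dots,2N(i_*+1)$.

\begin{lemma}[Decoupling]\label{le:decouple}
The joint law of all stretches of the four windows in Theorem \ref{th:error} is within total variation distance $(nL)^{-7}$ of the product of their marginal laws.
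\end{lemma}

In the rest of this appendix the stretches are taken to be independent. We pair them off and divide each difference by $\sqrt2$. This removes the mean and leaves $i_*+1$ independent samples, each made of $N$ independent centered stretches. One is the \emph{main} sample and the others are \emph{auxiliary}.

For $b\ge0$, band $b$ consists of the multipoles $\ell<L$ with $2^b\le2\ell+1<2^{b+1}$. In each of them we keep the first $d=\min\{2^b,d_*\}$ coefficients. We put $s_b=\lfloor d_*/d\rfloor$ and split the band into as few groups of at most $s_b^2$ multipoles as possible.

Fix a group $\cG$ of $q$ multipoles and let $s=\lceil\sqrt q\rceil$. Then
\begin{equation}\label{eq:budget}
sdh\le c_1N,\qquad pq\le c_1N .
\end{equation}
The second bound holds because either $q\le2^b\le d_*$ or $q=s_b=1$.

For $\ell\in\cG$, let $X_\ell^j$ be the $N\times d$ matrix of the lag $j$ values in the main sample, and let $X_\ell=[X_\ell^1,\dots,X_\ell^p]$. The \emph{history} $H$ is the $N\times hqd$ matrix of all $X_\ell^j$ with $1\le j\le h$, lag one first. Let $\Gamma$ be the covariance of its rows. For $S\subset\cG$, let $H_S$ and $\Gamma_S$ be the submatrices belonging to $S$, and let $P_S$ be the orthogonal projection of $\R^N$ onto the column space of $H_S$.

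With $\theta=(\sqrt d\,\bphi_\ell)_{\ell\in\cG}\in\R^{pq}$ we have
\[
X_\ell^0=d^{-1/2}\sum_{j=1}^p\theta_{\ell,j}X_\ell^j+Z_\ell,\qquad\ell\in\cG .
\]
This is a system of seemingly unrelated regressions \cite{Zellner}, possibly with far more equations than observations. The matrix $Z=[Z_\ell]$ is independent of $H$. Its rows are independent $N(0,\Sigma)$, where $\Sigma$ is the relevant submatrix of $\Sigma_k$.

Let $Y$ be the matrix $[X_\ell^0]_{\ell\in\cG}$, padded with zero columns to the size of $H$. Then $Y=F(\theta)+[Z,0]$, where $F$ is a linear map determined by $H$. A row of $H$ is the sum of $(z,0)$, where $z$ is its most recent innovation, and an independent vector. Hence $\Sigma\oplus0\preceq\Gamma$. If a matrix $M$ is computed from $H$ and the auxiliary samples, then, given these, $\langle M,Y\rangle$ is Gaussian with variance at most
\[
\|M\|_\Gamma^2:=\tr(M\Gamma M^\top).
\]

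\begin{definition}
The matrix $M$ \emph{represents} $u\in\R^{pq}$ if $\langle M,F(\theta)\rangle=u^\top\theta$ for all $\theta\in\R^{pq}$.
\end{definition}

\subsection{Regressions on Few Multipoles}

Let $\ell\in\cG\setminus S$ with $|S|\le s$. Define
\[
D_{\ell|S}=\big(X_\ell^{1\top}(I-P_S)X_\ell^1\big)^{-1/2},\qquad W^j_{\ell|S}=(I-P_S)X_\ell^jD_{\ell|S},
\]
and $W_{\ell|S}=[W^1_{\ell|S},\dots,W^p_{\ell|S}]$. Let the columns of $O_{\ell|S}$ be an orthonormal basis of the column space of $W_{\ell|S}$. Let $B_{\ell|S}$ be the $hqd\times d$ matrix, supported on the rows belonging to $S\cup\{\ell\}$, such that $HB_{\ell|S}=W^1_{\ell|S}$.

The statistics built from these matrices do not change when a multipole is multiplied by a positive constant. In the analysis we may therefore assume $\Sigma_*=I$.

\begin{lemma}[Partial regressions]\label{le:partial}
There is an event $\mathcal E$, determined by $H$ and of probability at least $1-2e^{-cN}$, on which the following hold for all such $\ell$ and $S$.
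\begin{enumerate}
\item[(i)] $(I-P_S)F(\theta)B_{\ell|S}=d^{-1/2}\sum_j\theta_{\ell,j}W^j_{\ell|S}$ for all $\theta$.
\item[(ii)] $B_{\ell|S}^\top\Gamma B_{\ell|S}\preceq(2/N)I$.
\item[(iii)] The singular values of $W_{\ell|S}$ lie in $[c,C]$.
\item[(iv)] $c\varepsilon NI\preceq X_\ell^\top(I-P_S)X_\ell\preceq CNI$.
\end{enumerate}
\end{lemma}

For $u=(u_\ell)_{\ell\in\cG}$ with $u_\ell\in\R^p$, write $|u|_1=\sum_\ell|u_\ell|$. The next lemma uses the sorting argument of compressed sensing \cite{CRT}.

\begin{lemma}[Nearly sparse functionals]\label{le:sparse}
On $\mathcal E$, every $u\in\R^{pq}$ is represented by a matrix $M$ with $N\|M\|_\Gamma^2\le C(|u|^2+|u|_1^2/s)$.
\end{lemma}

The following is a greedy, determinantal version of the pinning lemma of \cite{Mont,RT}: conditioning on a few variables nearly decorrelates the others.

\begin{lemma}[Pinning]\label{le:pin}
On $\mathcal E$ one can compute a set $S\subset\cG$ with $|S|<s$ such that
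\[
\sum_{\ell'\in\cG\setminus S}\|O_{\ell|S}^\top O_{\ell'|S}\|_F^2\le C\Lambda sd\qquad\text{for all }\ell\in\cG\setminus S .
\]
\end{lemma}

\subsection{Estimation on a Subspace}

Lemma \ref{le:sparse} alone bounds the total variance of $r$ orthonormal functionals by $Cr\sqrt q/N$. The central step of the paper replaces $r$ by $\sqrt r$.

\begin{proposition}[Filtering]\label{pr:filter}
On $\mathcal E$, for every subspace $U\subset\R^{pq}$ of dimension $r\ge1$, one can compute from $H$ and $U$ a linear map $u\mapsto M(u)$ on $U$ such that $M(u)$ represents $u$ and
\[
\sum_{i=1}^r\|M(u^i)\|_\Gamma^2\le\frac{C\sqrt{\Lambda rq}}{N}
\]
for any orthonormal basis $u^1,\dots,u^r$ of $U$.
\end{proposition}

A bound on the total variance leaves at least half of the directions well estimated. The auxiliary samples identify that half, and we repeat the construction on the other half.

\begin{proposition}[Halving]\label{pr:halve}
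There is an estimator $\widehat\theta$ such that, given $H$ and the auxiliary samples, $\widehat\theta-\theta$ is $N(0,V)$. With probability at least $1-C\Lambda e^{-cN}$,
\[
\|V\|_F\le C\Lambda^{3/2}\sqrt q/N .
\]
\end{proposition}

The estimator used in Definition \ref{def:est} is $\hphi_\ell=\widehat\theta_\ell/\sqrt d$, computed group by group.

\section{Proofs}\label{app:proofs}

Let $\bar\rho=(1+\rho)/2$. By Condition \ref{cond:causal}, every autoregressive polynomial has modulus between $(1-\rho)^p$ and $2^p$ on the unit circle. By Cauchy's estimate, the $i$th Taylor coefficient of its reciprocal is at most $C\bar\rho^{\,i}$ in absolute value.

We also use that a positive semidefinite matrix with diagonal blocks $V_{ii}$ satisfies
\begin{equation}\label{eq:blocks}
\|V\|_F\le\sum_i\|V_{ii}\|_F .
\end{equation}
Indeed, if $V=G^\top G$ with $G=[G_1,G_2,\dots]$, then $\|V\|_F=\|\sum_iG_iG_i^\top\|_F$ and $\|G_iG_i^\top\|_F=\|V_{ii}\|_F$.

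\subsection{Proofs of Appendix \ref{app:aux}}

\subsubsection{Lemma \ref{le:decouple}: Decoupling}

Different segments are independent, so consider the stretches within one segment. Their end times are at least $2h$ apart. The covariance $G$ of a stretch satisfies $G\succeq c\varepsilon I$, because the spectral density matrix does.

For a stretch ending at $t$, let $G_0$ be the covariance of the part driven by the innovations up to time $t-2h$. Then $\tr G_0\le CL^2\bar\rho^{\,2h}$. The earlier stretches are functions of these innovations. For large $C_1$, their mutual information with the present stretch is therefore at most
\[
-\tfrac12\log\det(I-G^{-1}G_0)\le C\varepsilon^{-1}L^2\bar\rho^{\,2h}.
\]
The Kullback--Leibler divergence from the product law is the sum of at most $n$ such terms. Pinsker's inequality proves the claim for large $C_1$. \qed

\subsubsection{Lemma \ref{le:partial}: Partial Regressions}

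Let $\mathcal E$ be the event that
\begin{equation}\label{eq:rip}
\tfrac12\Gamma_{S'}\preceq H_{S'}^\top H_{S'}/N\preceq2\Gamma_{S'}\qquad\text{for all }S'\subset\cG\text{ with }|S'|\le s+1 .
\end{equation}
By \eqref{eq:budget}, each matrix has dimension at most $2c_1N$. The standard bound for Gaussian sample covariances \cite[Section 4.6]{Ver} shows that, for small $c_1$, a given $S'$ fails with probability at most $2e^{-c_0N}$, where $c_0$ is absolute. There are at most $(s^2+1)^{s+1}\le e^{Csh}\le e^{Cc_1N}$ sets, with $C$ absolute. This gives the probability bound for small $c_1$.

(i) Only the lag one rows of $B_{\ell|S}$ enter $F(\theta)B_{\ell|S}$. Those belonging to $\ell$ form $D_{\ell|S}$. Those belonging to $S$ produce columns in the range of $H_S$, which $I-P_S$ annihilates.

(ii) The matrix $HB_{\ell|S}=W^1_{\ell|S}$ has orthonormal columns. Apply \eqref{eq:rip} to $S\cup\{\ell\}$.

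(iii) and (iv). Let $x_\ell(t),x_S(t)$ be the centered stationary processes of the retained coefficients, and let $z_\ell(t),z_S(t)$ be their innovations. Write $z_\ell=Rz_S+\zeta$, with the sequence $\zeta$ independent of the sequence $z_S$. The covariance $\Sigma_{\ell|S}$ of $\zeta(t)$ lies between $\varepsilon I$ and $I$, and $\|R\|\le\varepsilon^{-1/2}$.

Accordingly $x_\ell=x'+x''$, where $x'$ and $x''$ are the autoregressions with the scalar coefficients $\bphi_\ell$ driven by $\zeta$ and by $Rz_S$. The process $x'$ is independent of $x_S$. The covariance of $p$ consecutive values of $x'$ lies between $cI_p\otimes\Sigma_{\ell|S}$ and $CI_p\otimes\Sigma_{\ell|S}$.

Since $z_S$ is a finite causal filter of $x_S$, the process $x''$ is a causal filter of $x_S$. Its $i$th coefficient has norm at most $C\varepsilon^{-1/2}\bar\rho^{\,i}$. Thus $(x''(t-j))_{1\le j\le p}$ is a linear function of $(x_S(t-j))_{1\le j\le h}$, up to an error of mean square at most $C\varepsilon^{-1}L^2\bar\rho^{\,2h}\le\varepsilon$.

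It follows that the conditional covariance of a row of $X_\ell$, given the same row of $H_S$, lies between constant multiples of $I_p\otimes\Sigma_{\ell|S}$. Schur complements are monotone, so \eqref{eq:rip} gives
\[
cN\,I_p\otimes\Sigma_{\ell|S}\preceq X_\ell^\top(I-P_S)X_\ell\preceq CN\,I_p\otimes\Sigma_{\ell|S}.
\]
This implies (iv). The first diagonal block shows that $D_{\ell|S}^{-2}$ lies between constant multiples of $N\Sigma_{\ell|S}$, and (iii) follows. \qed

\subsubsection{Lemma \ref{le:sparse}: Nearly Sparse Functionals}

Write $W_{\ell|S}(W_{\ell|S}^\top W_{\ell|S})^{-1}=[G^1_{\ell|S},\dots,G^p_{\ell|S}]$. Then $G^{j\top}_{\ell|S}W^{j'}_{\ell|S}$ is $I_d$ for $j=j'$ and zero otherwise. For $v\in\R^p$ put
\[
G_{\ell|S}[v]=d^{-1/2}\sum_{j=1}^pv_jG^j_{\ell|S}.
\]
By Lemma \ref{le:partial}(iii), $\|G_{\ell|S}[v]\|_F\le C|v|$. The columns of this matrix lie in the range of $P_{S\cup\{\ell\}}-P_S$. Parts (i) and (ii) of that lemma therefore give
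\[
\big\langle G_{\ell|S}[v]B_{\ell|S}^\top,F(\theta)\big\rangle=v^\top\theta_\ell,\qquad
N\big\|G_{\ell|S}[v]B_{\ell|S}^\top\big\|_\Gamma^2\le C|v|^2 .
\]

Suppose first that $u$ is supported on at most $s$ multipoles $\ell_1,\ell_2,\dots$. With $S_i=\{\ell_1,\dots,\ell_{i-1}\}$, take
\[
M=\sum_iG_{\ell_i|S_i}[u_{\ell_i}]B_{\ell_i|S_i}^\top .
\]
This matrix represents $u$. Its summands have mutually orthogonal column spaces, so they are orthogonal for $\|\cdot\|_\Gamma$, whatever $\Gamma$ is. Hence $N\|M\|_\Gamma^2\le C|u|^2$.

In general, sort the multipoles by decreasing $|u_\ell|$ and cut $u$ into consecutive pieces $u^{(1)},u^{(2)},\dots$ of $s$ multipoles. Then $|u^{(i+1)}|\le|u^{(i)}|_1/\sqrt s$, and so $\sum_i|u^{(i)}|\le|u|+|u|_1/\sqrt s$. Add the matrices representing the pieces and use the triangle inequality. \qed

\subsubsection{Lemma \ref{le:pin}: Pinning}

With the constant $c$ of Lemma \ref{le:partial}(iv), let
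\[
f_\ell(S)=\log\det\big(X_\ell^\top(I-P_S)X_\ell/(c\varepsilon N)\big)\in[0,C\Lambda d].
\]
Let $|S|<s$, and let $\ell\ne\ell'$ lie outside $S$. The projection $P=P_{S\cup\{\ell\}}-P_S$ dominates $O_{\ell|S}O_{\ell|S}^\top$. Therefore
\[
f_{\ell'}(S)-f_{\ell'}(S\cup\{\ell\})=-\log\det\big(I-O_{\ell'|S}^\top PO_{\ell'|S}\big)\ge\|O_{\ell|S}^\top O_{\ell'|S}\|_F^2 .
\]

Put $\delta_\ell(S)=\sum_{\ell'\notin S\cup\{\ell\}}\|O_{\ell|S}^\top O_{\ell'|S}\|_F^2$. Start from $S_0=\emptyset$, and obtain $S_{i+1}$ by adding to $S_i$ a maximizer of $\delta_\ell(S_i)$, for $i=0,\dots,s-1$. Each step lowers the nonnegative quantity $\sum_{\ell\notin S}f_\ell(S)$ by at least $\max_\ell\delta_\ell(S_i)$. Its initial value is at most $C\Lambda qd$.

Choose the $i<s$ that minimizes $\max_\ell\delta_\ell(S_i)$. This minimum is at most $C\Lambda qd/s\le C\Lambda sd$. The omitted term $\ell'=\ell$ equals $pd$. \qed

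\subsubsection{Proposition \ref{pr:filter}: Filtering}

Take $S$ from Lemma \ref{le:pin} and omit it from the subscripts. Concatenating over $\ell\in\cG\setminus S$, set
\[
G(u)=\big[G_\ell[u_\ell]\big]_\ell,\qquad
W(\theta)=\Big[d^{-1/2}\sum_j\theta_{\ell,j}W_\ell^j\Big]_\ell,\qquad B=[B_\ell]_\ell .
\]

\emph{The filter.} The matrix $\Psi=\sum_{i=1}^rG(u^i)^\top G(u^i)$ is known and positive semidefinite, and its trace is at most $Cr$. Let $g=\lfloor d\sqrt{rq/\Lambda}\rfloor$. Let $\Pi$ be the projection onto $g$ leading eigenvectors of $\Psi$, with $\Pi=I$ if $g$ exceeds the dimension. Then
\[
\|(I-\Pi)\Psi(I-\Pi)\|\le\frac{Cr}{g+1},\qquad\|\Pi\|_F^2\le g .
\]
Define $M_0(u)=G(u)(I-\Pi)B^\top$. Lemma \ref{le:partial}(ii) gives $\tr(B^\top\Gamma B)\le2qd/N$. Hence
\begin{equation}\label{eq:noise}
\sum_{i=1}^r\|M_0(u^i)\|_\Gamma^2=\tr\big((I-\Pi)\Psi(I-\Pi)B^\top\Gamma B\big)\le\frac{Crqd}{(g+1)N}\le\frac{C\sqrt{\Lambda rq}}N .
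\end{equation}

\emph{Its bias.} We have $P_SG(u)=0$ and, by Lemma \ref{le:partial}(i), $(I-P_S)F(\theta)B=W(\theta)$. Thus
\[
\langle M_0(u),F(\theta)\rangle=\langle G(u)(I-\Pi),W(\theta)\rangle=u^\top\theta-u^\top A\theta,
\]
where the known $pq\times pq$ matrix $A$ is defined by
\[
u^\top A\theta=\sum_{\ell\in S}u_\ell^\top\theta_\ell+\langle G(u)\Pi,W(\theta)\rangle .
\]

The rows of $A$ belonging to $S$ are coordinate vectors, and there are fewer than $ps$ of them. The other rows vanish on $S$. Let $\Pi_{\ell\ell'}$ denote the $d\times d$ blocks of $\Pi$. For $\ell,\ell'\notin S$, Lemma \ref{le:partial}(iii) gives
\[
|A_{(\ell,j),(\ell',j')}|=\frac1d\big|\langle\Pi_{\ell\ell'},G_\ell^{j\top}W_{\ell'}^{j'}\rangle\big|\le\frac Cd\|\Pi_{\ell\ell'}\|_F\|O_\ell^\top O_{\ell'}\|_F .
\]
Put $\pi_\ell=\sum_{\ell'}\|\Pi_{\ell\ell'}\|_F^2$, so that $\sum_\ell\pi_\ell\le g$. The row $A_\alpha$ with $\alpha=(\ell,j)$ then satisfies
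\[
|A_\alpha|^2\le C\pi_\ell/d,\qquad|A_\alpha|_1^2\le C\Lambda s\,\pi_\ell/d .
\]
The first bound uses $\|O_\ell^\top O_{\ell'}\|_F^2\le pd$. The second uses the Cauchy--Schwarz inequality and Lemma \ref{le:pin}.

\emph{The correction.} By Lemma \ref{le:sparse}, the rows $A_\alpha$ are represented by matrices $M_\alpha$ with
\begin{equation}\label{eq:corr}
N\sum_\alpha\|M_\alpha\|_\Gamma^2\le C(s+\Lambda g/d)\le C\sqrt{\Lambda rq}.
\end{equation}
The matrix $M(u)=M_0(u)+\sum_\alpha u_\alpha M_\alpha$ is linear in $u$ and represents $u$. Completing the $u^i$ to an orthonormal basis of $\R^{pq}$ shows that
\[
\sum_{i=1}^r\Big\|\sum_\alpha u^i_\alpha M_\alpha\Big\|_\Gamma^2\le\sum_\alpha\|M_\alpha\|_\Gamma^2 .
\]
The claim follows from \eqref{eq:noise} and \eqref{eq:corr}. \qed

\subsubsection{Proposition \ref{pr:halve}: Halving}

Start from $U_1=\R^{pq}$. Given $U_i$ of dimension $r_i\ge1$, let $M_i$ be the map constructed in Proposition \ref{pr:filter}. Let $H^{(i)}$ be the history matrix of the $i$th auxiliary sample. Consider the quadratic forms
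\[
\mathcal Q_i(u)=\|M_i(u)\|_\Gamma^2,\qquad\widehat{\mathcal Q}_i(u)=\|M_i(u)H^{(i)\top}\|_F^2/N,\qquad u\in U_i .
\]
Let $U_{i+1}$ be spanned by $\lfloor r_i/2\rfloor$ leading eigenvectors of $\widehat{\mathcal Q}_i$, and let $E_i$ be its orthogonal complement in $U_i$. After at most $i_*$ steps, $\R^{pq}$ is the orthogonal sum of the $E_i$. Define $\widehat\theta$ by
\[
u^\top\widehat\theta=\langle M_i(u),Y\rangle\qquad\text{for }u\in E_i .
\]
The construction is defined almost surely, and the representation identities do not depend on $\mathcal E$. All weights are independent of $Z$. So $\widehat\theta-\theta$ is conditionally centered Gaussian.

The map $M_i$ is independent of $H^{(i)}$. Given $M_i$, each $\widehat{\mathcal Q}_i(u)$ is an average of $N$ independent nonnegative Gaussian quadratic forms. These have mean $\mathcal Q_i(u)$ and sub-exponential norm at most $C\mathcal Q_i(u)$. Apply Bernstein's inequality on a $1/4$-net of the unit sphere of $\mathcal Q_i$, which has at most $9^{r_i}$ points \cite[Sections 2.8 and 4.4]{Ver}. Since $r_i\le c_1N$ by \eqref{eq:budget}, we obtain $\mathcal Q_i/2\le\widehat{\mathcal Q}_i\le2\mathcal Q_i$ with probability at least $1-2e^{-cN}$.

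On these events and $\mathcal E$, every unit vector $u\in E_i$ satisfies
\[
u^\top Vu\le\mathcal Q_i(u)\le2\widehat{\mathcal Q}_i(u)\le\frac{2\tr\widehat{\mathcal Q}_i}{\lfloor r_i/2\rfloor+1}\le\frac{8\tr\mathcal Q_i}{r_i}\le\frac CN\sqrt{\frac{\Lambda q}{r_i}} .
\]
Since $\dim E_i\le r_i$, the compression of $V$ to $E_i$ has Frobenius norm at most $C\sqrt{\Lambda q}/N$. Now apply \eqref{eq:blocks} and $i_*\le C\Lambda$. \qed

\subsection{Proof of Theorem \ref{th:error}: Estimation Error}

By Lemma \ref{le:decouple}, we can couple the stretches with independent ones so that they agree with probability at least $1-(nL)^{-7}$. Work with the independent stretches, and condition on the histories of all groups in all samples. The noise matrices of the main samples are independent of these histories. The four error vectors are therefore conditionally independent, centered and Gaussian.

Each window has at most $L$ groups. By \eqref{eq:sizes}, for large $C_2$, the bound of Proposition \ref{pr:halve} holds for all of them with probability at least $1-(nL)^{-7}$. On this event let $e^{[i]}$ be the weighted error vectors and $V^{[i]}$ their conditional covariances. Off this event set both to zero. This gives (a) and (c).

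In band $b$, passing from $\widehat\theta_\ell$ to $\sqrt{2\ell+1}\,\hphi_\ell$ multiplies the Frobenius norm by at most $2^{b+1}/d$. By \eqref{eq:blocks}, the covariance of the band has Frobenius norm at most
\[
\frac{C\Lambda^{3/2}}N\cdot\frac{2^b}d\sum_{\cG}\sqrt{|\cG|}.
\]
If $2^b\le s_b^2$, there is one group and $d=2^b$, so the second factor is at most $2^{b/2}$. Otherwise there are at most $2^{b+1}/s_b^2$ groups, and the second factor is at most $2\cdot4^b/(ds_b)\le4^{b+1}/d_*$.

The bands that meet $\{\ell<J\}$ have $2^b\le2J$. Summing over them with \eqref{eq:blocks} and using \eqref{eq:sizes}, we get
\[
\|V^{[i]}_{<J}\|_F\le\frac{C\Lambda^{3/2}}N\Big(\sqrt J+\frac{J^2}{d_*}\Big)\le C\Lambda^{13/2}\psi(w,J).
\]
This is (b). \qed

\subsection{Proof of Proposition \ref{pr:scan}}

In both cases each half of $I(t,w)$ lies in a segment, so Theorem \ref{th:error} applies. Fix $J$, and let $v$ be the bound in part (b) of that theorem. On the event in part (c),
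\[
Q_J(t,w)=(\delta+e)^\top(\delta+e').
\]
Here $\delta$ is deterministic, with $\delta=0$ in Case 1 and $|\delta|^2=\kappa_{k,J}$ in Case 2. The vectors $e,e'$ are conditionally independent centered Gaussian vectors. Their covariances $V,V'$ have Frobenius norm at most $2v$.

Conditionally, $\delta^\top(e+e')$ is Gaussian with variance at most $4v|\delta|^2$. The product $e^\top e'$ has the law of $\sum_i\sigma_i\xi_i\xi_i'$, with independent standard normal $\xi_i,\xi_i'$ and $\sum_i\sigma_i^2=\tr(VV')\le4v^2$. Hence
\[
\E\exp\big(\pm e^\top e'/(4v)\big)=\E\prod_i\big(1-\sigma_i^2/(16v^2)\big)^{-1/2}\le2 .
\]
Outside a further event of probability $(nL)^{-6}$, and for large $C_3$,
\[
\big|Q_J(t,w)-|\delta|^2\big|\le C|\delta|\sqrt{v\Lambda}+Cv\Lambda\le|\delta|^2/2+\gamma(w,J).
\]
This gives $Q_J\le\gamma$ in Case 1, and $Q_J\ge3\gamma/2$ for the relevant $J$ in Case 2. The total failure probability is at most $n^2(L+1)(nL)^{-6}\le1/n$. \qed

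\subsection{Proof of Theorem \ref{th:lower}}

Put $\delta=\sqrt\kappa/J$. Either $\Delta\kappa\le2c\sqrt J$ or $\Delta\kappa\le2cJ^2/\Delta$. In both cases $\delta^2\le2c$, so we may assume $\delta\le\min\{\rho,1/10\}$.

All means and autoregressive coefficients will vanish, except that under the alternative $|\phi^{(1)}_{\ell;1}|=\delta$ for $\ell<J$. Then $\kappa_{1,J}=\kappa$. In each case we construct a null mixture and an alternative mixture that are close in total variation.

\subsubsection{The Case $\Delta\kappa\le2c\sqrt J$}

We use Ingster's random signs \cite{IS}. Take identity covariances, and give the $\phi^{(1)}_{\ell;1}$ independent uniform signs.

A stationary scalar AR(1) of length $\Delta$, with coefficient $x$ and unit innovations, has precision matrix $I-xA+x^2E$, whose determinant is $1-x^2$. Here $A$ is the adjacency matrix of the path and $E=\operatorname{diag}(0,1,\dots,1,0)$. Let $\mathcal L_x$ be its likelihood ratio with respect to white noise. For $x,y\in\{-\delta,\delta\}$,
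\begin{align*}
\log\E_0[\mathcal L_x\mathcal L_y]&=\log(1-\delta^2)-\tfrac12\log\det\big(I-(x+y)A+2\delta^2E\big)\\
&=(\Delta-1)xy+O(\Delta\delta^4).
\end{align*}
The expansion uses $\tr A=\tr(AE)=\tr A^3=0$, $\tr A^2=2(\Delta-1)$ and $\tr E=\Delta-2$. The $\chi^2$ divergence of the mixture from the null law therefore satisfies
\[
1+\chi^2\le\prod_{\ell<J}\cosh\big((2\ell+1)\Delta\delta^2\big)e^{C(2\ell+1)\Delta\delta^4}\le e^{CJ^3\Delta^2\delta^4}=e^{C\Delta^2\kappa^2/J}.
\]
For small $c$ the total variation distance is at most $1/4$. This settles the present case and the last assertion of the theorem.

\subsubsection{The Case $\Delta\kappa\le2cJ^2/\Delta$}

Take all signs positive. Let $B$ be a $4n\times J^2$ standard Gaussian matrix. Under both hypotheses and in all segments, give the first $J^2$ innovation coefficients the covariance
\[
\Sigma=B^\top B/(4n)+I/J .
\]
The remaining coefficients are independent standard white noise. By Markov's inequality, $\tr\Sigma\le200J^2$ with probability at least $0.99$. On this event Condition \ref{cond:nondeg} holds with $\Sigma_*=200J^2I$.

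Let $\Omega_0=I$ and $\Omega_1$ be the $n\times n$ covariances of a single series with unit innovations under the two hypotheses. Then $\|\Omega_1-I\|\le3\delta$ and $\|\Omega_1-I\|_F^2\le9\Delta\delta^2$. Under hypothesis $i$, the $n\times J^2$ data matrix has the law of
\[
\Xi B/\sqrt{4n}+\Xi'/\sqrt J,
\]
where $\Xi$ and $\Xi'$ have independent $N(0,\Omega_i)$ columns and are independent of each other and of $B$. Given $\Xi$, the data columns are independent $N(0,\Omega+\Omega_i/J)$, with $\Omega=\Xi\Xi^\top/(4n)$.

The Kullback--Leibler divergence of $N(0,G)$ from $N(0,G+G')$ is at most $\|G^{-1/2}G'G^{-1/2}\|_F^2$ when this matrix has operator norm at most $1/2$. Reveal $\Xi$ and apply the chain rule. The divergence of the null mixture from the alternative mixture is then at most
\[
\big(4n+J^2\cdot J^{-2}\,\E_0\|\Omega^{-1}\|^2\big)\|\Omega_1-I\|_F^2 .
\]
The second moment formula for the inverse Wishart law gives
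\[
\E_0\|\Omega^{-1}\|^2\le\E_0\tr\Omega^{-2}=\frac{(4n)^2\,n(4n-1)}{3n(3n-1)(3n-3)}\le Cn .
\]
So the divergence is at most $C\Delta^2\delta^2\le2Cc$. For small $c$, the total variation distance is at most $1/4$.

Discarding the event $\tr\Sigma>200J^2$ costs at most $0.01$ under each hypothesis. The two worst-case errors therefore add up to at least $1-1/4-0.02>1/2$. \qed

\end{document}
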